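\documentclass[onecolumn,amsmath,amssymb,aps,pre,notitlepage]{revtex4-2}
\usepackage{bm,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem*{prop}{Proposition}

\begin{document}

\title{A short variational proof of the effect of noise on memory
in linear recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Guan, Kubota, Kuniyoshi, and Nakajima studied a full-rank linear recurrent
network driven for as many steps as it has nodes. They showed that its memory
capacity is fixed by the spectrum of the noise, is smallest for white noise,
and loses only a vanishing fraction to $1/f^\beta$ noise ($\beta\ge1$) of any
fixed intensity. A half-page proof of their theorem is given, in two steps.
First, the lost memory is written as a minimum over one scalar gain per noise
mode. Second, each assertion is obtained by inserting a choice of gains. The
proof also gives a necessary and sufficient condition for the lost fraction
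to vanish.

\begin{description}
\item[Keywords] memory capacity, correlated noise, linear RNN, least squares,
$1/f$ noise.
\end{description}
\end{abstract}

\maketitle

\textit{Introduction}.---A physical system that stores a signal also stores
the noise that arrives with it, and the two compete for the same degrees of
freedom. In a recurrent neural network (RNN), the share won by the signal is
measured by the memory function (MF) and by its sum over delays, the memory
capacity (MC)~\cite{jaeger,dambre}. Without noise, a linear RNN with $N$ nodes
generically has MC equal to $N$~\cite{jaeger,gonon,ballarin}. White noise
lowers this value~\cite{jaeger,white}.

Guan \textit{et al.}~\cite{guan} treated noise with arbitrary autocorrelation.
They expressed the MC through the power spectral density (PSD) of the noise,
compared different PSDs, and found PSDs that cost only $o(N)$ memory. Their
proof, the only one known to us, has a separate argument for each assertion.
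The MC formula uses a diagonalization of the weights and the Woodbury identity.
The two comparisons use iterated pairwise averaging and a sequence of mass
transfers. The case of $1/f$ noise uses two rounds of integral estimates, and
steeper power laws are reduced to it by comparison.

Known tools can shorten some of these steps. Hu \textit{et al.}~\cite{hu} wrote
the capacity of a system with sampling noise as a sum over modes, in the same
form as the MC formula. The two comparisons are instances of the inequalities
of Jensen and Karamata~\cite{marshall}, and the role of convexity is noted
in~\cite{guan}. These substitutions leave the analysis of power laws as it was.

In this paper, we derive the whole theorem from the fact that the MC is defined
by an optimal readout, so that any other readout gives a bound. None of the
tools above is needed. The ingredients are classical: the optimal gains are
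Wiener's~\cite{wiener}, and keeping or discarding whole modes is the projection
estimator of statistics~\cite{tsybakov}. Haruna and Nakajima~\cite{haruna}
recently bounded the MF from below with a different suboptimal readout. Our
contribution is to choose readouts that prove the theorem of~\cite{guan}.

\textit{Methods}.---We use the model of~\cite{guan}. The state
$\bm x_t\in\mathbb R^N$ obeys $\bm x_t=\bm W\bm x_{t-1}+\bm w(u_t+v_t)$, with
input $u_t$ and noise $v_t$. After $K$ steps from the zero state,
\begin{equation}
\bm x_t=\bm H(\bm u+\bm v),\qquad
\bm H=(\bm w\;\;\bm W\bm w\;\cdots\;\bm W^{K-1}\bm w),
\end{equation}
where $\bm u=(u_t,\dots,u_{t-K+1})^\top$ and $\bm v$ is defined likewise. The
network has \emph{full rank} if $\bm H$ has rank $N$. The input is white and
uncorrelated with the noise. Scaling it to unit variance, and writing
$\langle\cdot\rangle$ for the expectation or long-time average, we have
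\begin{equation}\label{moments}
\langle\bm u\bm u^\top\rangle=\bm I,\qquad
\langle\bm u\bm v^\top\rangle=0,\qquad
\langle\bm v\bm v^\top\rangle=r\bm C .
\end{equation}
Here $r>0$ is the noise-to-signal ratio, and the autocorrelation matrix $\bm C$
has unit diagonal. As in~\cite{guan}, the PSD means the list of eigenvalues
$\lambda_1\ge\dots\ge\lambda_K\ge0$ of $\bm C$. Their sum is $K$.

The MF, the MC, and the lost memory are
\begin{equation}\label{def}
M[u_{t-\tau}]=1-\min_{\bm c}\big\langle(u_{t-\tau}-\bm c^\top\bm x_t)^2\big\rangle,
\qquad M_u=\sum_{\tau=0}^{K-1}M[u_{t-\tau}],\qquad L=N-M_u .
\end{equation}

\textit{Results}.---The following theorem comprises Eqs.~(5), (6), and (10)
of~\cite{guan} and the comparison theorem in Sec.~4 of its supplement, under
the same hypotheses. The equivalence in (d) is an addition.

\begin{thm}
Let $K=N$ and let the network have full rank. Fix any $r>0$.
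\begin{itemize}
\item[(a)] Whatever the weights are,
\begin{equation}\label{formula}
M_u=\sum_{i=1}^N\frac1{1+r\lambda_i}.
\end{equation}
\item[(b)] $M_u\ge N/(1+r)$, with equality if and only if the PSD is flat.
\item[(c)] Let $\mu_1\ge\dots\ge\mu_N$ be another PSD. If, for some $k$,
$\lambda_i\ge\mu_i$ for $i\le k$ and $\lambda_i\le\mu_i$ for $i>k$, then
$M_u(\lambda)\ge M_u(\mu)$.
\item[(d)] Let a PSD be given for each $N$. Then $M_u/N\to1$ as $N\to\infty$
if and only if
\begin{equation}\label{criterion}
\lambda_{\lceil\varepsilon N\rceil}\to0
\quad\text{for every }\varepsilon\in(0,1).
\end{equation}
This holds in the following cases, where $N_a$, $q$, $i_0$, and $\beta$ do not
depend on $N$:
\begin{itemize}
\item[(i)] finitely many bases: $\operatorname{rank}\bm C\le N_a$;
\item[(ii)] d'Alembert's condition: $\lambda_{i+1}\le q\lambda_i$ for
$i\ge i_0$, with $0<q<1$;
\item[(iii)] $1/f^\beta$ noise: $\lambda_i\propto\lceil i/2\rceil^{-\beta}$
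with $\beta\ge1$, each frequency being counted twice.
\end{itemize}
\end{itemize}
\end{thm}

The complete proof is Sec.~\ref{sec:proof} of the Supplementary material.
First, a readout can undo the invertible matrix $\bm H$, so all it has to
choose is a gain $b_i$ for each eigenvector of $\bm C$:
\begin{equation}\label{min}
L=\min_{b_1,\dots,b_N}\sum_{i=1}^N\big[(1-b_i)^2+r\lambda_ib_i^2\big].
\end{equation}
The two terms are the signal that is missed and the noise that is let through.

Second, we choose the gains. The optimal gains give (a), a common gain gives
(b), the gains designed for $\mu$ give (c), and gains equal to $0$ or $1$ give
(d). The last choice shows why the intensity is irrelevant. Discarding a mode
costs one unit of memory however much noise it carries, and
Eq.~\eqref{criterion} says that discarding a small fraction of the modes leaves
the others almost free of noise.

Section~\ref{sec:other} derives the auxiliary formulas of~\cite{guan}: the MF
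for general $K$, the memory of the noise, the limit for noise with a white
component, and the rate for $1/f$ noise.

The theorem inherits two idealizations from~\cite{guan}, namely $K=N$ and the
identification of the PSD with the eigenvalues of $\bm C$.
Section~\ref{sec:further} applies the same method without them. For $K=\infty$
the MC does depend on the weights, but the conclusion for $1/f^\beta$ noise
survives if the spectral radius stays bounded away from $1$. We do not treat
nonlinear networks or noise with a separate weight vector, and we do not
revisit the experiments of~\cite{guan}.

\textit{Summary}.---The memory lost to noise is the minimum of a sum of scalar
quadratics. Four choices of gains give the spectral formula, the extremality of
white noise, the ordering of PSDs, and the tolerance of noise with a
concentrated spectrum. For power laws, the only analytic fact required is the
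divergence of the harmonic series.

\bigskip
\begin{center}\textbf{\large Supplementary material}\end{center}

Section~\ref{sec:proof} proves the theorem. It does not rely on the later
sections.

\section{The proof of the theorem}\label{sec:proof}

\subsection{The minimum over gains}

Stack the $N$ readouts in Eq.~\eqref{def} as the rows of a matrix $\bm A$. Then
$L=\min_{\bm A}\langle\|\bm u-\bm A\bm x_t\|^2\rangle$. Since $\bm H$ is
invertible, $\bm B=\bm A\bm H$ ranges over all real $N\times N$ matrices. In an
orthonormal eigenbasis of $\bm C$, Eq.~\eqref{moments} gives
\[
\big\langle\|\bm u-\bm B(\bm u+\bm v)\|^2\big\rangle
=\sum_{i,j}\big[(\delta_{ij}-B_{ij})^2+r\lambda_jB_{ij}^2\big].
\]
Off-diagonal entries only add nonnegative terms, so we may set them to zero.
This proves Eq.~\eqref{min}.

\subsection{Four choices of gains}

(a) The $i$th term of Eq.~\eqref{min} has the unique minimizer
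$b_i=1/(1+r\lambda_i)$. Its minimum is $r\lambda_i/(1+r\lambda_i)$, which gives
Eq.~\eqref{formula}.

(b) Take $b_i=1/(1+r)$. Since $\sum_i\lambda_i=N$, we get $L\le Nr/(1+r)$.
Equality holds exactly when these gains are the minimizers, that is, when every
$\lambda_i=1$.

(c) Take the gains $b_i=1/(1+r\mu_i)$, which are optimal for $\mu$ and
nondecreasing in $i$. Since $\sum_i(\lambda_i-\mu_i)=0$,
\[
L(\lambda)-L(\mu)\le r\sum_ib_i^2(\lambda_i-\mu_i)
=r\sum_i(b_i^2-b_k^2)(\lambda_i-\mu_i)\le0,
\]
because every term of the last sum is nonpositive.

(d) Put $k=\lceil\varepsilon N\rceil$. Take $b_i=0$ for $i<k$ and $b_i=1$ for
$i\ge k$. This gives the upper bound in
\[
\varepsilon\,\frac{r\lambda_k}{1+r\lambda_k}\le\frac LN\le\varepsilon+r\lambda_k ,
\]
and the first $k$ minima in (a) give the lower bound. As $\varepsilon$ is
arbitrary, $L/N\to0$ is equivalent to Eq.~\eqref{criterion}.

In case (i), $\lambda_k=0$ once $k>N_a$. In case (ii),
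$\lambda_k\le Nq^{k-i_0}\to0$. In case (iii), for $i\le k$ we have
$\lambda_i/\lambda_k\ge\lceil k/2\rceil/\lceil i/2\rceil\ge k/(2i)$. Hence
\[
N\ge\sum_{i\le k}\lambda_i\ge\frac{k\lambda_k}2\sum_{i\le k}\frac1i
\ge\frac{\varepsilon N\lambda_k}2\log k ,
\]
so $\lambda_k\le2/(\varepsilon\log k)\to0$. \qed

\section{The auxiliary formulas}\label{sec:other}

\subsection{MF for general $K$}

Let $K\ge N$ and assume full rank. By least squares, the MF of a unit-variance
target $y$ is the squared norm of its projection onto the span of the state
coordinates. It equals $\bm p^\top\langle\bm x_t\bm x_t^\top\rangle^{-1}\bm p$,
where $\bm p=\langle\bm x_ty\rangle$. For $y=u_{t-\tau}$, the vector $\bm p$ is
the column $\bm H_\tau=\bm W^\tau\bm w$, so
\[
M[u_{t-\tau}]=\bm H_\tau^\top\big[\bm H(\bm I+r\bm C)\bm H^\top\big]^{-1}\bm H_\tau .
\]
An invertible left factor of $\bm H$ cancels here (compare~\cite{ballarin}). If
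$\bm W=\bm P\operatorname{diag}(\alpha_j)\bm P^{-1}$, then
$\bm H_\tau=\bm P\operatorname{diag}(\bm P^{-1}\bm w)
(\alpha_1^\tau,\dots,\alpha_N^\tau)^\top$,
and the prefactor is invertible by full rank. We may therefore replace
$\bm H_\tau$ by $(\alpha_1^\tau,\dots,\alpha_N^\tau)^\top$. This gives Eq.~(3)
of~\cite{guan}, and summing over $\tau$ gives its Eq.~(4).

\subsection{Memory of the noise}

Let $K=N$ and $v=n+a$, where $n$ is white with variance $\sigma^2$ and $u,n,a$
are mutually uncorrelated at all lags. For $s\in\{u,n,a\}$, let $Z_s$ be the
span of the delayed values of $s$, and let $M_s$ be the sum of the MFs over an
orthonormal basis of $Z_s$. Let $e_1,\dots,e_N$ be an orthonormal basis of the
span of the state coordinates. By Parseval's identity, $M_s$ is the sum of the
squared norms of the projections of the $e_j$ onto $Z_s$. Each $e_j$ lies in
$Z_u\oplus Z_n\oplus Z_a$, so $M_u+M_n+M_a=N$. This is the completeness
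property of~\cite{dambre,kubota}. It identifies $L$ with the MC of the noise.

The unit-variance versions of $n_{t-\tau}$ and $(u+n)_{t-\tau}$ have
$\bm p=\sigma\bm H_\tau$ and $\bm p=\sqrt{1+\sigma^2}\,\bm H_\tau$. Hence
$M_n=\sigma^2M_u$, and the white signal $u+n$ has MC $(1+\sigma^2)M_u=N-M_a$.
Now apply the theorem with input $u+n$ and noise $a$. If $a$ has $N_a$ bases,
(a) gives $M_a\le N_a$. Whenever the PSD of $a$ satisfies
Eq.~\eqref{criterion}, (d) gives
\[
\frac{M_a}N\to0,\qquad \frac{M_u}N\to\frac1{1+\sigma^2}.
\]
These are Eqs.~(8) and (9) of~\cite{guan}.

\subsection{The threshold $\beta=1$}

Take $N=2m$ even, as in~\cite{guan}. For $\beta=1$, put $h=\sum_{j\le m}1/j$
and $c=rm/h$. The numbers $r\lambda_i$ are $c/j$ for $j\le m$, each taken
twice. The function $c/(x+c)$ decreases from $1$, so its sum over
$x=1,\dots,m$ is within $1$ of its integral over $[0,m]$. By (a),
\[
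\frac LN=\frac1m\sum_{j=1}^m\frac c{j+c}
=\frac rh\log\Big(1+\frac hr\Big)+O\Big(\frac1N\Big)
\sim r\,\frac{\log\log N}{\log N}.
\]
The symbol $o(\log\log N/\log N)$ in~\cite{guan} should thus be read as an
exact order. For $0\le\beta<1$, the smallest eigenvalue is
$m^{1-\beta}/\sum_{j\le m}j^{-\beta}\ge1-\beta$, so Eq.~\eqref{criterion} fails.

\section{Further Discussion}\label{sec:further}

We finally remove the two idealizations. Let $K=\infty$, let the network have
full rank, and let the eigenvalues of $\bm W$ satisfy $|\alpha_j|\le\rho<1$.
Write $z=e^{i\theta}$, and let $\int$ denote the mean over
$\theta\in[-\pi,\pi]$. Let the noise be stationary with spectral density $rS$,
where $\int S=1$. Define
\[
D(\theta)=\sum_{j=1}^N\frac{1-|\alpha_j|^2}{|1-\alpha_jz|^2}\le\kappa N,
\qquad \kappa=\frac{1+\rho}{1-\rho}.
\]
The following bounds take the place of Eq.~\eqref{min}.

\begin{prop}
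For every gain $b(z)=\sum_{|l|\le m}b_lz^l$ with real coefficients,
\[
\int D\,\frac{rS}{1+rS}\le L\le2m+\int D\,\big(|1-b|^2+rS|b|^2\big).
\]
\end{prop}

\begin{proof}
The readout $\bm c^\top\bm x_t$ applies the filter
$\bm c^\top(\bm I-z\bm W)^{-1}\bm w$ to $u+v$. By Cramer's rule and full rank,
these filters fill the $N$-dimensional real space
$V=\{p(z)/\det(\bm I-z\bm W):\deg p<N\}$. By Parseval's identity, $M_u$ can be
computed in any orthonormal basis of the span of the past inputs. A target
obtained from $u$ by a filter orthogonal to $V$ is uncorrelated with the state.
Hence, for every orthonormal basis $f_1,\dots,f_N$ of $V$,
\[
L=\sum_{j=1}^N\min_{g\in V}\int\big(|f_j-g|^2+rS|g|^2\big).
\]
The sum $\sum_j|f_j|^2$ is the same for all orthonormal bases of the
complexification of $V$. It equals $D$, as one sees from the classical
Takenaka--Malmquist orthonormal basis (see~\cite{ninness})
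\[
\frac{\sqrt{1-|\alpha_j|^2}}{1-\alpha_jz}
\prod_{l<j}\frac{z-\bar\alpha_l}{1-\alpha_lz},\qquad j=1,\dots,N.
\]
Minimizing each integrand pointwise gives the lower bound. For the upper bound,
consider the $f\in V$ whose numerator involves only $z^m,\dots,z^{N-1-m}$. They
form a subspace of codimension at most $2m$, and they satisfy $bf\in V$. Extend
an orthonormal basis of this subspace to one of $V$. Take $g=bf_j$ for the
vectors in the subspace and $g=0$ for the others.
\end{proof}

First, fix $S$ and $\rho$. The two integrands in the proposition differ by
$D\,(1+rS)\,|b-(1+rS)^{-1}|^2$. Trigonometric polynomials are dense in
$L^2((1+rS)\,d\theta)$, and real coefficients suffice because $S$ is even.
Since $D\le\kappa N$, it follows that
\[
M_u=\int\frac D{1+rS}+o(N).
\]
Related limit theorems of Szeg\H{o} type appear
in~\cite{ninness,strouse,miheisi}. The weights enter through $D$, so the
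independence of the weights in (a) does not extend to $K=\infty$. For a shift
register, $D=N$ and the models with $K=N$ and $K=\infty$ coincide. By (a), all
full-rank networks with $K=N$ therefore satisfy $M_u/N\to\int(1+rS)^{-1}$.

Second, let $S\propto\max(|\theta|,1/N)^{-\beta}$ with $\beta\ge1$. As
$N\to\infty$, the mass of $S$ concentrates at $\theta=0$, because
$|\theta|^{-\beta}$ is not integrable there. The gain $b=1-(z+\dots+z^m)/m$
vanishes at $\theta=0$, so $\int S|b|^2\to0$, while $\int|1-b|^2=1/m$. The
proposition gives $\limsup L/N\le\kappa/m$ for every $m$. Thus $M_u/N\to1$ for
every fixed $r$ and $\rho<1$. The shift register again transfers this
conclusion to all full-rank networks with $K=N$.

\begin{thebibliography}{99}

\bibitem{jaeger} H.~Jaeger, \textit{Short term memory in echo state networks},
GMD Report 152 (2002).

\bibitem{dambre} J.~Dambre, D.~Verstraeten, B.~Schrauwen, and S.~Massar,
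Information processing capacity of dynamical systems,
Sci. Rep. \textbf{2}, 514 (2012).

\bibitem{gonon} L.~Gonon, L.~Grigoryeva, and J.-P.~Ortega, Memory and
forecasting capacities of nonlinear recurrent networks,
Physica D \textbf{414}, 132721 (2020).

\bibitem{ballarin} G.~Ballarin, L.~Grigoryeva, and J.-P.~Ortega, Memory of
recurrent networks: Do we compute it right?,
J. Mach. Learn. Res. \textbf{25}(243), 1 (2024).

\bibitem{white} O.~L.~White, D.~D.~Lee, and H.~Sompolinsky, Short-term memory
in orthogonal neural networks, Phys. Rev. Lett. \textbf{92}, 148102 (2004).

\bibitem{guan} J.~Guan, T.~Kubota, Y.~Kuniyoshi, and K.~Nakajima, How noise
affects memory in linear recurrent networks, arXiv:2409.03187 (2024).

\bibitem{hu} F.~Hu \textit{et al.}, Tackling sampling noise in physical systems
for machine learning applications: Fundamental limits and eigentasks,
arXiv:2307.16083 (2023).

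\bibitem{marshall} A.~W.~Marshall, I.~Olkin, and B.~C.~Arnold,
\textit{Inequalities: Theory of Majorization and Its Applications}, 2nd ed.
(Springer, 2011).

\bibitem{wiener} N.~Wiener, \textit{Extrapolation, Interpolation, and Smoothing
of Stationary Time Series} (MIT Press, 1949).

\bibitem{tsybakov} A.~B.~Tsybakov, \textit{Introduction to Nonparametric
Estimation} (Springer, 2009).

\bibitem{haruna} T.~Haruna and K.~Nakajima, Memory uncertainty relation and
harmonic memory in random recurrent networks, arXiv:2605.24628 (2026).

\bibitem{kubota} T.~Kubota, H.~Takahashi, and K.~Nakajima, Unifying framework
for information processing in stochastically driven dynamical systems,
Phys. Rev. Research \textbf{3}, 043135 (2021).

\bibitem{ninness} B.~Ninness, H.~Hjalmarsson, and F.~Gustafsson, Generalised
Fourier and Toeplitz results for rational orthonormal bases,
Proc. Centre Math. Appl. \textbf{36}, 87 (1999).

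\bibitem{strouse} E.~Strouse, D.~Timotin, and M.~Zarrabi, A Szeg\"o type
theorem for truncated Toeplitz operators, arXiv:1702.08147 (2017).

\bibitem{miheisi} N.~Miheisi and R.~O'Loughlin, Szeg\H{o} limit theorem for
truncated Toeplitz operators, arXiv:2404.03087 (2024).

\end{thebibliography}

\end{document}
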